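# Extremal Gaussian Distributions for Localised Natural Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Localised natural structure learning (LoNS) algorithms tolerate some independencies that the true causal graph does not entail. For Gaussian distributions, we determine how many they can tolerate between two non-adjacent nodes with a common child. V-stability allows at most half of all conditioning sets to separate such a pair. We attain this bound on every number $n\ge3$ of nodes, with only one of the independencies entailed by the graph. The construction rests on a parity phenomenon: the position and velocity of a non-degenerate, differentiable, stationary Gaussian process are independent given any even number of exponential averages of the velocity, and dependent given any odd number. Up to shifting and scaling the variables, every Gaussian with this pattern arises in this way. We also prove a sharp gap: if $n\ge5$ and all other nodes are common neighbours of the pair, then the proportion of separating sets is either $1/2$ or at most $3/8$.

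## 1 Introduction

Causal discovery seeks to recover a causal graph from observational data. Constraint-based methods do so from conditional independencies, and usually assume faithfulness, under which the graph entails every independence in the distribution [Spirtes et al., 2000]. Near-violations of faithfulness are common [Uhler et al., 2013], so it is useful to know how much of it can be given up.

Conservative PC needs only restricted faithfulness [Ramsey et al., 2006], and the Sparsest Permutation (SP) algorithm needs less still [Raskutti and Uhler, 2018]. Building on Sadeghi and Soo [2022], Teh et al. [2024a] introduced LoNS algorithms and a concrete member of the family, Me-LoNS; see also Teh et al. [2024b]. They separate Me-LoNS from conservative PC using a four-node Gaussian with one unentailed independence. In it, two independent causes become dependent given either of two effects, and independent again given both.

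It is not clear how far this example can be pushed. With $m$ effects, V-stability permits up to $2^{m-1}$ separating sets. However, a Gaussian has only $O(m^2)$ parameters, and for sparse precision matrices the proportion of separating sets is $O(m^{-1/2})$ (Proposition 3). The objectives of this paper are: 1.) To show that $2^{m-1}$ is nevertheless attained for every $m$, with LoNS algorithms consistent. 2.) To characterise the Gaussians that attain it, and to find the next largest value. 3.) To deduce a lower bound for algorithms that assume less than LoNS does.

Apart from the example above, the closest work concerns Gaussian independence structures. Marrelec and Benali [2008] showed that two variables separated by every set lie in independent blocks. Lněnička and Matúš [2007] classified the structures on four variables, and Sullivant [2009] showed that no finite list of implications suffices in general. Boege and Kahle [2020] used independent sets in graphs to build abstract structures satisfying the usual Gaussian axioms, most of which no Gaussian realises. To our knowledge, the parity structure for general $m$, its characterisation and the gap are new.

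Section 2 gives the background, Section 3 the theory and constructions, and Section 4 the consequences for learning algorithms. Proofs are in the supplementary material.

## 2 Background

### 2.1 Graphs and Distributions

Let $P$ be the law of $(X_v)_{v\in V}$, where $|V|=n$. A set $C\subseteq V\setminus\{a,b\}$ *separates* $a$ and $b$ if $a\perp\!\!\!\perp b\mid C$, that is, if $X_a$ and $X_b$ are independent given $X_C$. Such statements are called *elementary*. Gaussians always have a positive definite covariance matrix $\Sigma$, and $\rho_{uv\mid C}$ denotes partial correlation.

In the skeleton $\mathrm{sk}(P)$, two nodes are adjacent when no set separates them. The skeleton of a directed acyclic graph (DAG) $G$ is written $\mathrm{sk}(G)$. A *v-configuration* $a\sim k\sim b$ is a path with non-adjacent endpoints. It is a *collider* if $a\to k\leftarrow b$, and a *non-collider* otherwise. Two DAGs are Markov equivalent exactly when they have the same skeleton and colliders [Verma and Pearl, 1990].

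**Definition 1 (Markov property and adjacency faithfulness).** $P$ is *Markovian* to $G$ if every d-separation in $G$ is an independence in $P$. It is *adjacency faithful* wrt $G$ if no set separates two nodes adjacent in $G$.

Together these give $\mathrm{sk}(P)=\mathrm{sk}(G)$.

We will often use the following graphs. Fix $a,b$, put $W=V\setminus\{a,b\}$, and let $H_n$ be the complete graph with the edge $ab$ removed. For $S\subseteq W$, obtain the DAG $G_S$ by orienting $H_n$ along an ordering that lists $S$, then $a,b$, then $W\setminus S$. Its colliders are at the nodes of $W\setminus S$, so the $G_S$ represent the $2^{n-2}$ Markov equivalence classes on $H_n$. The only independence entailed by $G_S$ is $a\perp\!\!\!\perp b\mid S$.

### 2.2 Localised Natural Structure Learning Algorithms

We recall the following from Teh et al. [2024a].

**Definition 2 (V-OUS and collider-stability).** $P$ is *V-OUS* wrt $G$ if, for every non-collider $a\sim k\sim b$, whenever $C\not\ni k$ separates $a$ and $b$, so does $C\cup\{k\}$. It is *collider-stable* wrt $G$ if, for every collider $a\to k\leftarrow b$, some $C\not\ni k$ separates $a$ and $b$.

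A *LoNS algorithm* returns a DAG with skeleton $\mathrm{sk}(P)$ wrt which $P$ has both properties. If all such DAGs are Markov equivalent, then $P$ is *modified V-stable*. An algorithm is *consistent* if its output is Markov equivalent to the true graph $G_0$.

**Definition 3 (V-stability).** $P$ is *V-stable* if there is no v-configuration $a\sim k\sim b$ in $\mathrm{sk}(P)$ and set $C\not\ni k$ such that both $C$ and $C\cup\{k\}$ separate $a$ and $b$.

**Proposition 1 (Teh et al., 2024a).** *Let $P$ be Markovian to $G_0$. Then $P$ is collider-stable wrt $G_0$. LoNS algorithms are consistent if and only if $P$ is adjacency faithful and V-OUS wrt $G_0$, and is modified V-stable. V-stability implies modified V-stability.*

We call these requirements, including the Markov property, the *LoNS conditions*. Every Gaussian is V-stable, because conditional covariances satisfy
$$\sigma_{ab\mid C\cup\{k\}}=\sigma_{ab\mid C}-\sigma_{ak\mid C}\,\sigma_{bk\mid C}/\sigma_{kk\mid C},$$
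and the last term is non-zero when $k$ is adjacent to $a$ and $b$ in $\mathrm{sk}(P)$.

## 3 Theory and Methods

### 3.1 Theory

**Theorem 1 (Sharp bound on separating sets).** *Let $P$ be V-stable and satisfy the LoNS conditions wrt $G_0$. If $a,b$ are the endpoints of $r$ non-colliders and $m\ge1$ colliders, then at most $2^{n-3-r}$ sets separate them.*

*For all $r\ge0$ and $m\ge1$, a Gaussian satisfying the LoNS conditions attains this bound with $n=r+m+2$ and $G_0=G_R$, where $|R|=r$. Only one of its $2^{m-1}$ separating sets is a d-separation in $G_0$.*

The upper bound is elementary. Attainment comes from the following family.

**Definition 4 (Smoothing law).** Let $V=\{a,b\}\cup K$. Let $\mu$ be a finite symmetric measure on $\mathbb R$ with infinite support and finite second moment. Let $(s_k)_{k\in K}$ be distinct non-zero reals, called *rates*. Put
$$\varphi_a(z)=1,\qquad \varphi_b(z)=z,\qquad \varphi_k(z)=\frac{z}{z+s_k}.$$
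The corresponding *smoothing law* is the centred Gaussian with
$$\Sigma_{uv}=\int\varphi_u(\mathrm i\omega)\,\varphi_v(-\mathrm i\omega)\,d\mu(\omega).$$

This matrix is real and symmetric because $\mu$ is symmetric. It is positive definite because the $\varphi_v$ are linearly independent rational functions and $\mu$ has infinite support.

To interpret it, let $\eta$ be a centred stationary Gaussian process with spectral measure $\mu$ and mean-square derivative $\eta'$. Then we may take $X_a=\eta(0)$, $X_b=\eta'(0)$ and, for $s_k>0$,
$$X_k=\int_0^\infty e^{-s_kt}\,\eta'(-t)\,dt .$$
A negative rate gives an average over the future, $X_k=-\int_0^\infty e^{s_kt}\eta'(t)\,dt$.

**Theorem 2 (Parity).** *In every smoothing law:*

1. *A set $C\subseteq K$ separates $a$ and $b$ if and only if $|C|$ is even.*
2. *Every $k\in K$ is adjacent to both $a$ and $b$ in $\mathrm{sk}(P)$.*
3. *Nodes of $K$ whose rates have the same sign are adjacent in $\mathrm{sk}(P)$.*

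*In particular, if all rates are positive, then $\mathrm{sk}(P)=H_n$ and the LoNS conditions hold wrt $G_\varnothing$.*

No tuning of $\mu$ or of the rates is needed. There are also no other examples.

**Theorem 3 (Characterisation).** *For a Gaussian $P$ on $\{a,b\}\cup K$, the following are equivalent:*

1. *The sets separating $a$ and $b$ are exactly the even subsets of $K$.*
2. *The empty set and all two-element subsets of $K$ separate $a$ and $b$, and no singleton does.*
3. *After shifting each variable and multiplying it by a non-zero constant, $P$ is a smoothing law.*

**Remark 1.** The example of Teh et al. [2024a] has $X_3=-6X_1+2X_2+\epsilon_3$ and $X_4=3X_1+4X_2+\epsilon_4$, with independent standard normal $X_1,X_2,\epsilon_3,\epsilon_4$. Up to scaling, it is a smoothing law with rates $-1/3$ and $4/3$.

**Remark 2.** With $g_k=\int\omega^2(\omega^2+s_k^2)^{-1}d\mu>0$, partial fractions give
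$$\Sigma_{ak}=\Sigma_{kk}=g_k,\qquad \Sigma_{bk}=s_kg_k,\qquad (s_k+s_l)\Sigma_{kl}=s_kg_k+s_lg_l. \tag{1}$$
For positive rates, matrices of the form $\Sigma_{KK}$ are known in matrix analysis as Kwong or anti-Löwner matrices [Kwong, 1989; Audenaert, 2011]. Our proofs use the classical theory of orthogonal polynomials and moments [Akhiezer, 1965].

In Theorem 3, quadratically many independencies force exponentially many. The same holds around any separating set. For disjoint $K,D\subseteq W$, write
$$\mathcal F(K,D)=\{C\subseteq K: a\perp\!\!\!\perp b\mid C\cup D\}.$$
We view the subsets of $K$ as the vertices of a cube, with distance $|B\triangle C|$. The even subsets and the odd subsets are its two *parity classes*.

**Proposition 2 (Rigidity).** *Let $P$ be Gaussian and $B\in\mathcal F(K,D)$. Suppose that $\mathcal F(K,D)$ contains no set at distance one from $B$, and every set at distance two. Then it contains every set at even distance from $B$.*

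**Theorem 4 (Gap).** *Let $P$ be Gaussian, let $K$ be a set of $m\ge3$ common neighbours of non-adjacent $a,b$ in $\mathrm{sk}(P)$, and let $D\subseteq W\setminus K$. Then either $\mathcal F(K,D)$ is a parity class, or*
$$|\mathcal F(K,D)|\le \tfrac38\,2^m .$$
*For every $m\ge3$, equality holds with $K=W$ and $D=\varnothing$ for some Gaussian satisfying the LoNS conditions wrt $G_\varnothing$.*

#### 3.1.1 The Roles of Sparsity and Gaussianity

Sparse Gaussians stay far below the bound.

**Proposition 3 (Sparse precision matrices).** *Let $P$ be Gaussian, with $\Omega=\Sigma^{-1}$, and let $a,b$ have $m\ge1$ common neighbours in $\mathrm{sk}(P)$. Suppose that the graph on $W$ joining $u\ne v$ when $\Omega_{uv}\ne0$ has maximum degree $\Delta$. Then the proportion of subsets of $W$ separating $a$ and $b$ is at most $\sqrt{2^\Delta(\Delta^2+1)/m}$.*

The gap in Theorem 4 does not follow from V-stability alone.

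**Proposition 4 (Discrete distributions).** *Let $|W|=m\ge1$. For every $1\le j\le2^{m-1}$, some discrete V-stable distribution satisfies the LoNS conditions wrt $G_\varnothing$ and has exactly $j$ sets separating $a$ and $b$. Without V-stability, the largest number compatible with these conditions is $2^m-1$.*

### 3.2 Construction of Extremal Distributions

**Example 1 (A rational example).** Let $X_a,X_b$ be independent standard normals. For $k=1,\dots,m$, put
$$X_k=X_a+kX_b+\xi_k,\qquad \operatorname{Cov}(\xi_k,\xi_l)=\frac{4kl}{k+l},$$
where $\xi$ is a centred Gaussian vector independent of $(X_a,X_b)$. This is a rescaled smoothing law. Indeed, take $s_k=k$ and let $\eta$ have covariance function $(1+|t|)e^{-|t|}$. Then $g_k=(1+k)^{-2}$, and dividing the $k$-th variable by $g_k$ in (1) gives the model above.

Here parity can be checked by hand. For $C\subseteq\{1,\dots,m\}$, expand
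$$1-\prod_{k\in C}\frac{z-k}{z+k}=\sum_{l\in C}\frac{x_l}{z+l}.$$
Setting $z=k$ shows that $\sum_l x_l/(k+l)=1$ for each $k\in C$. The $(a,b)$ entry of the precision matrix of $(X_a,X_b,X_C)$ is therefore
$$\mathbf 1^{\top}\operatorname{Cov}(\xi_C)^{-1}(k)_{k\in C}=\frac14\sum_{l\in C}\frac{x_l}{l}=\frac{1-(-1)^{|C|}}4 .$$

Extremal distributions need not have weak dependencies.

**Proposition 5 (Strong dependence).** *For every $m=|K|\ge1$ and $\varepsilon>0$, there is a smoothing law with positive rates such that:*

1. *$|\rho_{uv\mid C}|>1-\varepsilon$ whenever $|C|$ is odd.*
2. *Every non-zero partial correlation exceeds $1/\sqrt2-\varepsilon$ in absolute value.*

*In any Gaussian Markovian to $G_\varnothing$, some adjacent pair has absolute correlation below $1/\sqrt2$.*

Thus adding or removing any one conditioning variable can switch $a$ and $b$ between exact independence and almost perfect correlation. The covariance matrices used for this are close to singular.

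The bound of Theorem 1 can also be attained by quadratically many pairs at once.

**Proposition 6 (Many pairs).** *Partition $V$ into non-empty sets $A_1,A_2,K$. Let $G_0$ contain every edge except those between $A_1$ and $A_2$, oriented along an ordering with $K$ last. Some Gaussian satisfies the LoNS conditions wrt $G_0$ and has, as its only elementary independencies,*
$$u\perp\!\!\!\perp v\mid C\qquad\text{for }u\in A_1,\ v\in A_2,\ |C\cap K|\text{ even}.$$

Only those with $C\cap K=\varnothing$ are entailed by $G_0$. Take $|K|=\lfloor\sqrt n\rfloor$ and split the other nodes evenly. Then a proportion $1/4-o(1)$ of all elementary statements are true but unentailed, and each concerns the endpoints of a collider.

## 4 Theoretical Comparisons

In this section, $P^*$ is any smoothing law with positive rates on $n\ge4$ nodes. By Theorem 2, Me-LoNS returns the class of $G_\varnothing$.

### 4.1 Comparison to the PC Algorithm

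Each $k\in W$ belongs to exactly half of the sets separating $a$ and $b$. Hence conservative PC leaves all $n-2$ v-configurations ambiguous, and so does the majority rule of Colombo and Maathuis [2014]. The original PC algorithm stops at the empty separating set and agrees with Me-LoNS here.

### 4.2 Comparison to the SP Algorithm

Every DAG to which $P^*$ is Markovian contains $H_n$ in its skeleton. The sparsest classes are therefore those of $G_S$ with $|S|$ even, and SP is left with a tie among half of all classes on this skeleton. The example by which Teh et al. [2024a] separate Me-LoNS from SP is necessarily non-Gaussian, whereas $P^*$ is Gaussian.

### 4.3 Comparison to Arbitrary Algorithms

Suppose that V-OUS is waived on a known set $U$ of middle nodes. Call a DAG *$U$-admissible* if $P$ is Markovian and adjacency faithful wrt it, and the V-OUS implication holds at each of its non-colliders whose middle node lies outside $U$.

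**Proposition 7 (The cost of waiving V-OUS).** *Let $\varnothing\ne U\subseteq W$. A Gaussian with skeleton $H_n$ has at most $2^{|U|-1}$ classes of $U$-admissible DAGs. For $P^*$ there are exactly this many, represented by the $G_S$ with $S$ an even subset of $U$.*

*Consequently, any algorithm, even if randomised and given $P^*$ itself, succeeds with probability at most $2^{1-|U|}$ for some $U$-admissible true graph. If $|U|\ge2$, then for some such graph it misclassifies at least $|U|/2$ v-configurations in expectation.*

So all that $P^*$ reveals about $U$ is the parity of its number of colliders. By Proposition 5, this remains true when all partial correlations of adjacent pairs exceed $0.7$ in absolute value.

## 5 Conclusion and Future Work

For the true graph $G_\varnothing$ with $m\ge3$ colliders, the results can be summarised as follows.

| Distributions satisfying the LoNS conditions | Largest number of sets separating $a,b$ |
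|---|---|
| Faithful | $1$ |
| Gaussian, not a shifted and rescaled smoothing law | $3\cdot2^{m-3}$ |
| Gaussian | $2^{m-1}$ |
| V-stable | $2^{m-1}$ |
| Unrestricted | $2^m-1$ |

We have not determined which proportions below $3/8$ occur for Gaussians. In particular, we do not know whether, for large $m$, the separating sets can be exactly those whose size is divisible by three. The sharp bound for an arbitrary prescribed skeleton is also open.

---

# Supplementary Material

## A Proofs

We use four known results. Juxtaposed indices denote unions, with the single node listed first.

**Proposition 8 (Lauritzen, 1996).** *Let $P$ be Gaussian, and let $\Theta$ be the inverse covariance matrix of $(X_u,X_v,X_C)$. Then $\rho_{uv\mid C}=-\Theta_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}}$, and*
$$u\perp\!\!\!\perp v\mid C\iff\Theta_{uv}=0\iff\det\Sigma_{uC,vC}=0.$$

**Proposition 9 (Curto and Fialkow, 1991).** *If the real Hankel matrix $(M_{j+l})_{0\le j,l\le d}$ is positive definite, then $M_0,\dots,M_{2d}$ are the first moments of a positive measure on $\mathbb R$.*

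**Proposition 10 (Tucker, 1960).** *Let $M$ be a square matrix whose index set is partitioned into $B$ and $E$, with $M_{BB}$ invertible. Put*
$$M'=\begin{pmatrix}M_{BB}^{-1}&-M_{BB}^{-1}M_{BE}\\ M_{EB}M_{BB}^{-1}&M_{EE}-M_{EB}M_{BB}^{-1}M_{BE}\end{pmatrix}.$$
*Then $\det M'_{TT}=\det M_{T\triangle B,\,T\triangle B}/\det M_{BB}$ for every index set $T$.*

**Proposition 11 (Erdős, 1945).** *Given $N$ non-zero reals, the sum over a uniformly random subset of their indices takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.*

We prove Theorem 2 first, since Theorem 1 depends on it.

**Proof of Theorem 2.** Fix distinct $u,v$ and $C\subseteq V\setminus\{u,v\}$. Put $B=C\cup\{u,v\}$ and $d=|C|+1$.

*Step 1: Passing to polynomials.* Set $s_a=0$, so that $\varphi_w=z/(z+s_w)$ for all $w\ne b$. Define
$$Q(z)=\prod_{w\in B\setminus\{b\}}(z+s_w),\qquad \psi(z)=z/Q(z),$$
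cancelling the factor $z$ if $a\in B$. The roots of $Q$ are distinct. Its degree is $d$ if $b\in B$, and $d+1$ otherwise.

By partial fractions, $p\mapsto\psi p$ is a linear bijection from the real polynomials of degree at most $d$ onto the span of $(\varphi_w)_{w\in B}$. The coefficient of $\varphi_w$ in $\psi p$ is $c_w\ell_w(p)$. Here, for $w\ne b$,
$$\ell_w(p)=p(-s_w),\qquad c_w=1/Q'(-s_w),$$
while $\ell_b(p)$ is the coefficient of $z^d$ in $p$, and $c_b=1$. The covariance becomes the inner product
$$\langle p,q\rangle=\int p(\mathrm i\omega)\,q(-\mathrm i\omega)\,|\psi(\mathrm i\omega)|^2\,d\mu(\omega). \tag{2}$$
In particular,
$$\langle zp,q\rangle=-\langle p,zq\rangle\qquad\text{whenever }\deg p,\deg q<d. \tag{3}$$

*Step 2: Orthogonal polynomials.* Let $q_0,\dots,q_d$ be the monic orthogonal polynomials, and put $h_t=\langle q_t,q_t\rangle>0$. For $t<d$, (3) shows that $zq_t$ is orthogonal to $q_t$ and to every $q_j$ with $j<t-1$. It also gives $\langle zq_t,q_{t-1}\rangle=-h_t$. Hence
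$$q_0=1,\qquad q_1=z,\qquad q_{t+1}=zq_t+\frac{h_t}{h_{t-1}}\,q_{t-1}.$$
By induction, $q_t$ contains exactly the powers $z^t,z^{t-2},\dots$, each with a positive coefficient. So for real $x$, the value $q_t(x)$ is positive when $t$ is even, and has the sign of $x$ when $t$ is odd.

*Step 3: The inverse covariance.* Put $L_{tw}=c_w\ell_w(q_t)$. Then $L\Sigma_{BB}L^\top=\operatorname{diag}(h_t)$, and so
$$(\Sigma_{BB}^{-1})_{uv}=c_uc_v\sum_{t=0}^d\frac{\ell_u(q_t)\,\ell_v(q_t)}{h_t}.$$
If $v=b$, the sum equals $q_d(-s_u)/h_d$. This vanishes exactly when $u=a$ and $d$ is odd, that is, when $u=a$ and $|C|$ is even.

If $u,v\ne b$ and $s_us_v\ge0$, then every term is non-negative and the term $t=0$ is positive. This case includes $u=a$. Proposition 8 now gives Items 1–3.

With positive rates we obtain $\mathrm{sk}(P)=H_n$. Since $a\perp\!\!\!\perp b$, the law is Markovian to $G_\varnothing$. That graph has no non-colliders, so V-OUS holds. Gaussians are V-stable, so the LoNS conditions follow. ∎

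**Proof of Theorem 1.**

*Upper bound.* Suppose that a separating set $C$ omits the middle node $k$ of a non-collider $a\sim k\sim b$. By V-OUS, $C\cup\{k\}$ also separates, contradicting V-stability. This leaves $2^{n-2-r}$ candidates. Pair them by adding or removing the middle node of one fixed collider. By V-stability, at most one member of each pair separates.

*Attainment.* Let $Y$ have a smoothing law with positive rates on $\{a,b\}\cup K$, where $|K|=m$. Independently, let $X_R\sim N(0,\Gamma)$, and put
$$X_v=Y_v+\sum_{w\in R}\beta_{vw}X_w\qquad(v\notin R).$$
For all $(\beta,\Gamma)$, we have $a\perp\!\!\!\perp b\mid C$ whenever $R\subseteq C$ and $|C\cap K|$ is even.

Every other minor $\det\Sigma_{uC,vC}$ with $u\ne v$ is a non-zero polynomial in $(\beta,\Gamma)$. To see this, start from $\beta=0$ and $\Gamma=I$.

1. If $u,v\notin R$, Theorem 2 gives dependence, unless $\{u,v\}=\{a,b\}$ and $|C\cap K|$ is even.
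2. In that remaining case there is some $w\in R\setminus C$. Setting $\beta_{aw}=\beta_{bw}=1$ makes the conditional covariance $1$.
3. If $u\in R$ and $v\notin R$, setting $\beta_{vu}=1$ makes it $1$.
4. If $u,v\in R$, setting $\Gamma_{uv}=\Gamma_{vu}=1/2$ makes it $1/2$.

Choose $(\beta,\Gamma)$, with $\Gamma$ positive definite, outside the zero sets of these finitely many polynomials. The resulting law is Markovian and adjacency faithful wrt $G_R$, and has $2^{m-1}$ separating sets. All of them contain $R$, so V-OUS holds. ∎

**Proof of Theorem 3.** Clearly 1 implies 2, and 3 implies 1 by Theorem 2. Assume 2, and centre the variables.

*Step 1: Finding the rates.* We have $\Sigma_{ab}=0$. As $\{k\}$ does not separate, $\Sigma_{ak}\Sigma_{bk}\ne0$. Multiply $X_k$ by $\Sigma_{ak}/\Sigma_{kk}$, after which $\Sigma_{ak}=\Sigma_{kk}=:g_k>0$. Define $s_k=\Sigma_{bk}/g_k\ne0$. Expanding the determinant gives
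$$\det\Sigma_{akl,bkl}=g_kg_l\big[(s_k+s_l)\Sigma_{kl}-s_kg_k-s_lg_l\big], \tag{4}$$
which vanishes by assumption. With $s_a=0$, we therefore have
$$(s_u+s_v)\Sigma_{uv}=\Sigma_{bu}+\Sigma_{bv}\qquad\text{for all }u,v\in K\cup\{a\}. \tag{5}$$
The cases $u=v$ and $a\in\{u,v\}$ follow directly from the definitions.

The rates are distinct. Indeed, if $s_k=s_l$ with $k\ne l$, then (5) gives $2\Sigma_{kl}=\Sigma_{kk}+\Sigma_{ll}$, so $X_k-X_l$ would have variance zero.

*Step 2: Skew-symmetry.* Define the $\varphi_v$ from these rates, and give their span the inner product with Gram matrix $\Sigma$. For $w\ne b$ we have $z\varphi_w=\varphi_b-s_w\varphi_w$. Thus (5) says that
$$\langle z\varphi_u,\varphi_v\rangle+\langle\varphi_u,z\varphi_v\rangle=0\qquad(u,v\ne b).$$
Transfer this inner product to polynomials of degree at most $d=|K|+1$ by the bijection $p\mapsto\psi p$ above, with $B=V$. Here $\psi=1/\prod_{k\in K}(z+s_k)$. The span of $(\varphi_w)_{w\ne b}$ corresponds to the polynomials of degree less than $d$, so (3) holds.

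*Step 3: Finding the measure.* By (3), there are reals $\gamma_0,\dots,\gamma_{2d}$ with $\langle z^j,z^l\rangle=(-1)^l\gamma_{j+l}$. Symmetry of the inner product forces $\gamma_t=0$ for odd $t$. The numbers $M_t=\mathrm i^{-t}\gamma_t$ are therefore real, and
$$\langle z^j,z^l\rangle=\mathrm i^j(-\mathrm i)^lM_{j+l}.$$
So $(M_{j+l})$ is conjugate to a positive definite Gram matrix by a diagonal unitary matrix, and is itself positive definite.

Subtract a small positive multiple of the standard normal moments from the $M_t$, keeping the Hankel matrix positive definite. Apply Proposition 9, and add back the same multiple of the normal law. This gives a measure with infinite support and moments $M_0,\dots,M_{2d}$. Its symmetrisation $\nu$ has the same moments, as the odd ones vanish.

Finally, put
$$d\mu=\prod_{k\in K}(\omega^2+s_k^2)\,d\nu.$$
This measure is symmetric and has infinite support. It has finite mass and second moment because $2d=2|K|+2$. With this $\mu$, formula (2) reproduces our inner product, so $\Sigma$ is the covariance matrix of a smoothing law. ∎

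**Proof of Proposition 2.** Replace $\Sigma$ by the covariance matrix of $(X_a,X_b,X_K)$ given $X_D$. For a matrix $S$ on these indices, write $f_S(C)=\det S_{aC,bC}$.

Let $E=\{a,b\}\cup(K\setminus B)$, and define the symmetric matrix
$$S=\begin{pmatrix}-\Sigma_{BB}^{-1}&\Sigma_{BB}^{-1}\Sigma_{BE}\\ \Sigma_{EB}\Sigma_{BB}^{-1}&\Sigma_{EE}-\Sigma_{EB}\Sigma_{BB}^{-1}\Sigma_{BE}\end{pmatrix}.$$
Apply Proposition 10 to $M=\Sigma_{aK,bK}$, giving its first row and column a common label. The matrix $S_{aK,bK}$ is $M'$ with the rows in $B$ negated. Hence
$$f_S(C)=\pm f_\Sigma(C\triangle B)/\det\Sigma_{BB}.$$
So $f_S$ vanishes on the empty set and on pairs, but on no singleton. We must show that it vanishes on all even sets.

We have $S_{ab}=0$ and $S_{ak}S_{kb}\ne0$. Scaling row $k$ and column $k$ by the same non-zero factor, assume that $S_{kb}=1$, and put $t_k=S_{ak}\ne0$. Define
$$J_{kl}=t_k(S_{kl}-S_{ll})\qquad(k,l\in K).$$
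Then $J_{kk}=0$, and $J_{kl}+J_{lk}=f_S(\{k,l\})=0$ for $k\ne l$. Thus $J$ is skew-symmetric.

Now consider
$$S_{aC,bC}=\begin{pmatrix}0&t_C^\top\\ \mathbf 1&S_{CC}\end{pmatrix}.$$
For each $l\in C$, subtract $S_{ll}$ times the first column from column $l$. Then multiply each row $k\in C$ by $t_k$, and the first row by $-1$. These operations preserve whether the determinant vanishes, and they produce
$$\begin{pmatrix}0&-t_C^\top\\ t_C&J_{CC}\end{pmatrix}.$$
If $|C|$ is even, this is a skew-symmetric matrix of odd order, so its determinant is zero. ∎

**Proof of Theorem 4.** Write $\mathcal F=\mathcal F(K,D)$. By V-stability, $\mathcal F$ contains at most one endpoint of each edge of the cube, so $|\mathcal F|\le2^{m-1}$. If equality holds, it contains exactly one endpoint of each edge. As the cube is connected, it is then a parity class. This proves the bound for $m=3$.

*Induction.* We use a halving argument, as in the usual proof of the minimum distance of Reed–Muller codes. Let $m\ge4$. Each $k\in K$ splits the cube into two facets, on which $\mathcal F$ induces the families
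$$\mathcal F(K\setminus\{k\},D)\quad\text{and}\quad\mathcal F(K\setminus\{k\},D\cup\{k\}).$$
If, for some $k$, neither is a parity class, then the induction hypothesis gives $|\mathcal F|\le2\cdot\frac38\,2^{m-1}$, as required.

Otherwise, choose for each $k$ a facet on which $\mathcal F$ agrees with a parity class of the whole cube. Any two chosen facets share a vertex, and the two parity classes disagree at every vertex. So the same class $\mathcal E$ serves for all $k$.

The chosen facets cover every vertex but one, say $T$. If $T\notin\mathcal E$, then its neighbours lie in $\mathcal F$, so $T\notin\mathcal F$. If $T\in\mathcal E$, choose $B$ at distance four from $T$. Then $B\in\mathcal E$, and $\mathcal F$ agrees with $\mathcal E$ within distance two of $B$. Proposition 2 gives $T\in\mathcal F$. In both cases $\mathcal F=\mathcal E$.

*Sharpness.* Take a smoothing law with positive rates, and perturb one entry $\Sigma_{kl}=\Sigma_{lk}$, with $k\ne l$ in $K$, by a small non-zero amount. Positive definiteness is preserved, non-zero minors stay non-zero, and $a\perp\!\!\!\perp b$ still holds. So the LoNS conditions hold wrt $G_\varnothing$.

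The even sets not containing both $k$ and $l$ still separate, and there are $2^{m-1}-2^{m-3}=\frac38\,2^m$ of them. By (4), the set $\{k,l\}$ no longer separates. So $\mathcal F$ is not a parity class, and the bound just proved holds with equality. ∎

**Proof of Proposition 3.** In the given graph on $W$, a ball of radius two has at most $\Delta^2+1$ nodes. We can therefore greedily choose a set $L$ of at least $m/(\Delta^2+1)$ common neighbours of $a,b$, at pairwise distance at least three in that graph.

Choose $C\subseteq W$ uniformly, and put $E=W\setminus C$. By Proposition 8 and the Schur complement formula, $C$ separates $a$ and $b$ exactly when
$$\Omega_{aE}\,\Omega_{EE}^{-1}\,\Omega_{Eb}=\Omega_{ab}. \tag{6}$$
Let $L'$ consist of the nodes of $L$ whose neighbours in the graph on $W$ all lie in $C$. It is determined by $C\setminus L$. The neighbourhoods are disjoint, so $N=|L'|$ stochastically dominates a binomial variable with parameters $|L|$ and $2^{-\Delta}$.

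Reveal $C\setminus L$, and then $C\cap(L\setminus L')$. Each $k\in L'$ still lies in $E$ independently with probability $1/2$. If it does, it is isolated in $E$, and adds $\Omega_{ak}\Omega_{kb}/\Omega_{kk}$ to the left side of (6). This term is non-zero because $k$ is adjacent to $a$ and $b$ in $\mathrm{sk}(P)$. By Proposition 11 and Jensen's inequality, (6) has probability at most
$$\mathbb E\,(N+1)^{-1/2}\le\Big(\mathbb E\,\frac1{N+1}\Big)^{1/2}\le\Big(\frac{2^\Delta}{|L|+1}\Big)^{1/2}.$$
The claim follows from the bound on $|L|$. ∎

**Proof of Proposition 4.** We realise any family $\mathcal F$ of subsets of $W$ that contains $\varnothing$, using the standard product construction [Geiger and Pearl, 1993]. Each $X_v$ is a vector with one coordinate from each of several independent blocks. An independence then holds exactly when it holds in every block.

For each edge of $H_n$, take a block in which its endpoints share a fair bit and all other nodes are constant. This makes the endpoints dependent given every set, and creates no dependence between $a$ and $b$.

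For each $T\notin\mathcal F$, take a block with independent fair bits $y_a$ and $(y_k)_{k\in T}$, and put
$$y_b=y_a+\sum_{k\in T}y_k\pmod 2,\qquad y_l=y_a\quad(l\in W\setminus T).$$
If $C\not\subseteq T$, then $y_C$ determines $y_a$. If $C\subsetneq T$, then $y_a,y_b,y_C$ are mutually independent. Given $y_T$, the bits $y_a$ and $y_b$ are fair and determine each other. So this block makes $a,b$ dependent exactly for $C=T$.

The product has separating family $\mathcal F$, and is Markovian, adjacency faithful and V-OUS wrt $G_\varnothing$. If $\mathcal F$ consists of $j$ even sets, the product is also V-stable.

Now let $\mathcal F$ consist of all sets except $W$. For each $k$, the sets $W\setminus\{k\}$ and $W$ show that V-OUS fails if $a\sim k\sim b$ is a non-collider. So the product is modified V-stable. Finally, if all $2^m$ sets separate, then both properties in Definition 2 hold wrt every $G_S$, and modified V-stability fails. ∎

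**Proof of Proposition 5.** Fix distinct positive rates. For $0<\delta<1$, let $\mu_\delta$ be the law of $\pm\sqrt{1-\delta Y}$, where $Y$ is uniform on $[-1,1]$ and the sign is fair and independent. We use the notation from the proof of Theorem 2, and let $\delta\to0$.

Put $y(z)=(1+z^2)/\delta$, and take the polynomial basis $e_0,\dots,e_d$ given by
$$e_{2t}=y^t,\qquad e_{2t+1}=zy^t.$$
Let $\Gamma_\delta$ be its Gram matrix under (2). Even and odd basis elements are orthogonal. Under $\mu_\delta$ we have $y(\mathrm i\omega)=Y$, and $\omega^2\to1$ uniformly. So $\Gamma_\delta$ converges to a positive definite matrix $\Gamma_0$, whose even and odd blocks both have entries $|\psi(\mathrm i)|^2\,\mathbb E\,Y^{t+t'}$. When $d$ is odd, the two blocks are equal.

By Proposition 8, $|\rho_{uv\mid C}|$ is the absolute cosine of the angle between the vectors $(\ell_u(e_j))_j$ and $(\ell_v(e_j))_j$, in the inner product given by $\Gamma_\delta^{-1}$.

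The vector for $b$ is a multiple of $(0,\dots,0,1)$. For $w\ne b$, divide the vector for $w$ by $y(-s_w)^{\lfloor d/2\rfloor}$. Since $y(-s_w)\to\infty$, the result converges to
$$(0,\dots,0,1)\ \text{ if $d$ is even},\qquad(0,\dots,0,1,-s_w)\ \text{ if $d$ is odd}.$$
For odd $d$, the last two coordinate vectors are orthogonal and have equal length under $\Gamma_0^{-1}$. Put $\theta_w=\arctan s_w$ for $w\ne b$, and $\theta_b=\pi/2$. As $d=|C|+1$, we obtain
$$|\rho_{uv\mid C}|\longrightarrow\begin{cases}1,&|C|\text{ odd},\\ |\cos(\theta_u-\theta_v)|,&|C|\text{ even}.\end{cases}$$
Choose the rates close to $1$, so that each $\theta_k$ with $k\in K$ is close to $\pi/4$. There are finitely many triples $(u,v,C)$, so a small enough $\delta$ gives both items.

For the last claim, $a\perp\!\!\!\perp b$ and positive definiteness give $\rho_{ak}^2+\rho_{bk}^2<1$. ∎

**Proof of Proposition 6.** Let $Y$ have a smoothing law with positive rates on $\{a,b\}\cup K$, where $a,b$ are now auxiliary labels. Put $\bar u=a$ for $u\in A_1$, $\bar u=b$ for $u\in A_2$, and $\bar u=u$ for $u\in K$. With independent standard normal noises, define
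$$X_k=Y_k\quad(k\in K),\qquad X_u=Y_{\bar u}+\epsilon_u/\tau\quad(u\in A_1\cup A_2).$$
If $|C\cap K|$ is even, then Theorem 2 gives $X_{A_1}\perp\!\!\!\perp X_{A_2}\mid X_{C\cap K}$. Weak union and decomposition give the listed independencies.

For distinct $u,v\notin C$, as $\tau\to0$,
$$\operatorname{Cov}(X_u,X_v\mid X_C)=\operatorname{Cov}(Y_{\bar u},Y_{\bar v}\mid X_C)\longrightarrow\operatorname{Cov}(Y_{\bar u},Y_{\bar v}\mid Y_{C\cap K}).$$
This holds because conditioning on $X_w$, for $w\notin K$, is the same as conditioning on $\tau Y_{\bar w}+\epsilon_w$. If $\bar u=\bar v$, the limit is a positive variance. Otherwise, by Theorem 2, it is non-zero outside the listed cases. So for small $\tau>0$ there are no further elementary independencies.

This gives adjacency faithfulness. The Markov property follows from $X_{A_1}\perp\!\!\!\perp X_{A_2}$, and V-OUS holds because $G_0$ has no non-colliders. ∎

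**Proof of Proposition 7.** Let $I$ be the intersection of all sets separating $a$ and $b$. If $G_S$ is $U$-admissible, then $S$ separates, so $I\subseteq S$. As in the proof of Theorem 1, V-OUS and V-stability give $S\setminus U\subseteq I$. Hence $S\setminus U=I\setminus U$ is fixed. By V-stability, at most half of the $2^{|U|}$ choices of $S\cap U$ give a separating set.

The law $P^*$ is Markovian to $G_S$ exactly when $|S|$ is even. The V-OUS implication fails at every $k\in S$, since $\varnothing$ separates and $\{k\}$ does not. So $G_S$ is $U$-admissible exactly when $S$ is an even subset of $U$.

Choose such an $S$ uniformly, and take $G_S$ as the true graph. The input $P^*$ does not depend on $S$, so any algorithm returns the right class with probability at most $2^{1-|U|}$. If $|U|\ge2$, then each $k\in U$ lies in $S$ with probability $1/2$, so $a\sim k\sim b$ is classified correctly with probability at most $1/2$. Each bound holds on average over $S$, and hence for some $S$. ∎

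### References (Supplementary Material)

- R. E. Curto and L. A. Fialkow. Recursiveness, positivity, and truncated moment problems. *Houston J. Math.*, 17, 1991.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.
- D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.*, 21, 1993.
- S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- A. W. Tucker. A combinatorial equivalence of matrices. *Proc. Sympos. Appl. Math.*, 10, 1960.
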